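# How Barely Are Preferential Attachment Graphs Somewhere-Dense? A Dichotomy for Asymptotically Linear Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dreier, Kuinke and Rossmanith found large one-subdivided cliques in preferential attachment graphs, and remarked that their argument would fail if degrees were smaller by a logarithmic factor. We ask what then happens to the graphs. For $m\ge2$ edges per vertex and every positive attachment rule $f$ with $f(k)/k\to1$, we give an integral test that decides, for each $s\ge1$, between two almost sure alternatives. Either the limit graph contains an $s$-subdivided infinite clique, or the graphs it contains with at most $s$ subdivisions per edge have bounded average degree. For an explicit family of rules under which degrees grow like $\sqrt n/(\log n)^\alpha$, the first alternative holds exactly when $\alpha\le s/(s+1)$, and the graphs almost surely have bounded expansion exactly when $\alpha\ge1$. Thus large cliques can first appear at any depth $s\ge1$. For critical rules with $f(k)\le k+O(1)$ we also determine the order of the density at every depth.

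## 1 Introduction

Preferential attachment is a standard explanation for the heavy-tailed degrees of large networks [1, 2]. Vertices arrive one at a time, and each sends $m$ edges to its predecessors. A predecessor of degree $k$ is chosen with probability proportional to $f(k)$, where $f$ is the *attachment rule*. The classical rule is $f(k)=k$.

These graphs have only $m$ edges per vertex, but algorithms for sparse graphs need more than that. They need the graph to remain sparse when short disjoint paths are contracted to edges. A class has *bounded expansion* if, for each bound on the path length, the resulting graphs have bounded average degree. It is *nowhere-dense* if they have bounded clique size, and *somewhere-dense* otherwise [16]. First-order properties can be decided in linear time on classes of the first kind [9], and in almost linear time on classes of the second [10].

Demaine et al. [4] showed that the classical model contains every fixed one-subdivided clique with positive probability. Dreier, Kuinke and Rossmanith [7] showed that it asymptotically almost surely (a.a.s.) contains one of size $(\log n)^{1/4}$. They later proved that its shallow clique minors have at most polylogarithmic size [8].

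The argument in [7] rests on a divergent series. Two old vertices have degree about $\sqrt i$ at time $i$, so the $i$th vertex attaches to both with probability about $1/i$. The authors point out that with degrees $\sqrt i/\log i$ the series would converge. They take this as a sign that the model is "just barely" somewhere-dense.

Such degrees do occur under slightly nonlinear rules. But the series only counts common neighbors, and somewhere-denseness allows longer paths. This raises the question of the present paper: *how far can the attachment rule be weakened before the graphs become sparse, and how many subdivisions do their cliques need on the way?*

**A dichotomy.** We answer this for all positive rules with $f(k)/k\to1$. No monotonicity or concavity is assumed. Put
$$\pi_k=\prod_{j=m}^{k-1}\frac{f(j)}{f(j)+2},\qquad R=\sum_{k>m}\pi_k .$$
We call $f$ *critical* if $R=m$. The classical rule is critical. Under a critical rule, a fixed vertex has degree of order $\sqrt n\,K(\log n)$ for an explicit even function $K$, the *profile* of $f$ (Section 2.3).

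Let $G_n$ be the graph with $n$ vertices and $G_\infty=\bigcup_nG_n$. Let $\nabla_s(G)$ be the supremum of $|E(H)|/|V(H)|$ over the finite simple graphs $H$ that $G$ contains with at most $s$ subdivision vertices per edge.

**Theorem 5.2.** *Let $m\ge2$, let $f$ be positive with $f(k)/k\to1$, and let $s\ge1$. Suppose that $R<m$, or that $R=m$ and*
$$\int_{[0,\infty)^s}K(x_1)K(x_2-x_1)\cdots K(x_s-x_{s-1})K(x_s)\,dx=\infty .$$
*Then $G_\infty$ almost surely contains the $s$-subdivision of an infinite clique. In all other cases, $\nabla_s(G_\infty)<\infty$ almost surely.*

So the class $\{G_1,G_2,\dots\}$ either almost surely has bounded expansion or is almost surely somewhere-dense.

This also settles, for $m\ge2$, the question in the conclusion of [7] about the rules $f(k)=k+\delta$. They are a.a.s. somewhere-dense exactly when $-m<\delta\le0$. For $\delta>0$ they are not a.a.s. nowhere-dense either. However, for every $\eta>0$, there is a fixed class of bounded expansion that contains all $G_n$ with probability at least $1-\eta$.

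**Every depth occurs.** For critical rules with $f(k)\le k+O(1)$, the integral reduces to a series, and the series also measures the density. We write $X_n=\Theta_p(a_n)$ if for every $\eta>0$ there is an $A$ with $\mathbf P[a_n/A\le X_n\le Aa_n]\ge1-\eta$ for all large $n$.

**Theorem 6.2.** *Let $m\ge2$ and $s\ge1$. Let $f$ be a critical rule with $f(k)/k\to1$ and $f(k)\le k+O(1)$. Then*
$$\nabla_s(G_n)=\Theta_p\Big(\sum_{k=m}^nk^s\,\pi_k^{(s+1)/2}(\log k)^{s-1}\Big).$$

For each $\alpha\ge0$, exactly one constant $\delta_\alpha$ makes the rule
$$f_\alpha(k)=\frac{k\log k}{\alpha+\log k}+\delta_\alpha$$
positive and critical. The rule $f_0$ is the classical one.

**Corollary 6.3.** *Let $m\ge2$ and $\alpha\ge0$. Under $f_\alpha$, almost surely every fixed vertex has degree of order $\sqrt n/(\log n)^\alpha$ in $G_n$. For every $s\ge1$,*
$$\nabla_s(G_n)=\begin{cases}\Theta_p\big((\log n)^{s-(s+1)\alpha}\big)&\alpha<s/(s+1),\\ \Theta_p(\log\log n)&\alpha=s/(s+1),\\ \Theta_p(1)&\alpha>s/(s+1).\end{cases}$$
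*If $\alpha<1$, the least $s$ for which $G_\infty$ contains $s$-subdivided cliques of all sizes is almost surely $\max\{1,\lceil\alpha/(1-\alpha)\rceil\}$. If $\alpha\ge1$, the class $\{G_1,G_2,\dots\}$ almost surely has bounded expansion.*

The series of [7] converges as soon as $\alpha>1/2$. This is only the first of infinitely many thresholds $\frac12,\frac23,\frac34,\dots$, and the example $\sqrt i/\log i$ from [7] lies exactly at their limit.

For $1/2<\alpha<1$, the graphs are somewhere-dense although their average squared degree is bounded in probability. A Chung–Lu graph with these degrees as weights is sparse at every depth (Proposition 6.4).

**Related work and techniques.** For a variant of the model with $f(k)=k+\delta$, Das and Ghosh [3] showed that the number of common neighbors of two fixed vertices is bounded, logarithmic or polynomial, according to the sign of $\delta$. The dense side for affine rules is thus essentially contained in [3, 7]. Bounded expansion has been proved for sparse Erdős–Rényi graphs [17], and for Chung–Lu and configuration graphs with sufficiently light tails [4].

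Dereich, Mönch and Mörters [5] studied typical distances under logarithmic corrections to the rule, in a model with random outdegrees. Their corrections have the opposite sign and increase the degrees. They too find a difference from models of Chung–Lu type. We know of no earlier result on how the subdivision depth depends on the rule.

Several of our tools adapt known ideas.

- The function $\Phi$ that linearizes degrees is taken from Dereich and Mörters [6].
- The products $\pi_k$ and the parameter $\lambda$ below come from work on limiting degree distributions [13, 18].
- The potential in Lemma 3.1 is a discrete analogue of Nerman's martingale [15].
- Lemma 4.1 uses a cyclic shift as in Spitzer [19].
- Lemma 5.1 uses a weighted second moment in the spirit of Lyons [14].

No results from these papers are needed in the proofs.

## 2 Preliminaries

Throughout, $m\ge2$ is fixed. A *rule* is a function $f\colon\{m,m+1,\dots\}\to(0,\infty)$ with $f(k)/k\to1$. We put $\kappa=\sup_kf(k)/k$.

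The letters $c,C$ denote positive constants that may change from line to line. They, and the constants in $O(\cdot)$ and $\asymp$, may depend on the model and on $s$. Further dependencies are indicated.

### 2.1 The Preferential Attachment Model

The vertices are $1,2,\dots$. In *step* $t\ge1$ we insert an edge with tail $v(t)=\lceil t/m\rceil$ and a random head. The first $m$ edges are loops at vertex $1$. Let $d_u(t)$ be $m$ plus the number of steps up to $t$ with head $u$. For $t\ge mu$, this is the degree of $u$.

In step $t>m$, a vertex $u<v(t)$ becomes the head with conditional probability
$$p_t(u)=\frac{f(d_u(t-1))}{Z_t},\qquad Z_t=\zeta_t+\sum_{u<v(t)}f(d_u(t-1)).$$
With the remaining probability $\zeta_t/Z_t$, the edge is a loop. The loop weights $\zeta_t\ge0$ may be any uniformly bounded functions of the past.

Taking $\zeta_t=0$ forbids further loops. Taking $f(k)=k$, and $\zeta_t$ equal to one plus the current degree of $v(t)$, gives exactly the model of [2, 7]. Its usual affine version [12] is included in the same way.

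The graph $G_n$ consists of the first $mn$ edges. Since $f(k)\asymp k$, we always have $Z_t\asymp t$.

### 2.2 Sparsity

When speaking of subgraphs we ignore loops, multiplicities and orientations.

**Definition 2.1.** An *$s$-subdivision* of a simple graph $H$ replaces its edges by internally disjoint paths with exactly $s$ inner vertices each. In a *$(\le s)$-subdivision*, the paths have at most $s$ inner vertices. The vertices of $H$ are the *principal vertices*.

Consider the finite graphs $H$ such that $G$ contains a $(\le s)$-subdivision of $H$. We let $\nabla_s(G)$ be the supremum of their densities $|E(H)|/|V(H)|$, and $\omega_s(G)$ the supremum of their clique sizes. Note that $\omega_s\le2\nabla_s+1$.

**Definition 2.2** ([16, 7]). A graph class has *bounded expansion* if every $\nabla_s$ is bounded on it. It is *somewhere-dense* if some $\omega_s$ is unbounded on it.

A random graph model is *a.a.s. nowhere-dense* if there is a function $\chi$ with $\mathbf P[\omega_s(G_n)\le\chi(s)]\to1$ for all $s$. It is *a.a.s. somewhere-dense* if for every $\chi$ there is an $s$ with $\mathbf P[\omega_s(G_n)>\chi(s)]\to1$.

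### 2.3 The Profile of a Rule

For $\lambda>1$ and $k\ge m$, let
$$h_\lambda(k)=\sum_{i\ge k}\prod_{j=k}^i\frac{f(j)}{f(j)+\lambda}.$$
If $1<\lambda'<\lambda<\lambda''$, then for large $j$ the $j$th factor lies between $(j/(j+1))^{\lambda''}$ and $(j/(j+1))^{\lambda'}$. Telescoping shows that $h_\lambda(k)\asymp k$ for fixed $\lambda$. Splitting off the first factor gives
$$1+h_\lambda(k+1)-h_\lambda(k)=\frac{\lambda h_\lambda(k)}{f(k)}\asymp1.\tag{1}$$

The map $\lambda\mapsto h_\lambda(m)$ is continuous, decreases to $0$, and equals $R$ at $\lambda=2$. We may therefore fix $\lambda$ as follows, and we write $h=h_\lambda$.

- If $R=m$, then $\lambda=2$.
- If $R>m$, then $\lambda>2$ solves $h_\lambda(m)=m$.
- If $R<m$, then $\lambda\in(1,2)$ satisfies $h_\lambda(m)\le m$.

Let $\Phi(k)=\sum_{j=m}^{k-1}1/f(j)$, interpolated linearly, and let $g\colon[0,\infty)\to[m,\infty)$ be its inverse. Away from the break points, $g'=f(\lfloor g\rfloor)$. So $(\log g)'$ lies in $(0,\kappa]$ and tends to $1$. In particular,
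$$g(y+z)\le e^{\kappa z}g(y)\qquad(y,z\ge0).\tag{2}$$

**Definition 2.3.** The *profile* of a critical rule is $K(x)=e^{-|x|/2}g(|x|/2)$. To treat all rules together, we set $K(x)=1$ if $R<m$, and $K(x)=(1+|x|)^{-2}$ if $R>m$.

Since $g(y)=e^{(1+o(1))y}$, we have for $x\ge0$
$$g(x/\lambda)\le Ce^{x/2}K(x)\ \text{ if }R\ge m,\qquad g(x/\lambda)\ge ce^{x/2}K(x)\ \text{ if }R\le m.\tag{3}$$
In all cases $(\log K)'$ is bounded and tends to $0$ at $\pm\infty$. Hence
$$K(x+z)\le Ce^{|z|/10}K(x)\qquad(x,z\in\mathbb R).\tag{4}$$

**Definition 2.4.** For vertices $u,v$, for $s\ge1$ and for $n\in\{2,3,\dots,\infty\}$, let
$$q(u,v)=\frac{K(\log u-\log v)}{\sqrt{uv}},\qquad \Lambda_s(n)=\int_{[0,\log(n+1)]^s}\ \prod_{i=0}^sK(x_{i+1}-x_i)\,dx_1\cdots dx_s,$$
where $x_0=x_{s+1}=0$. We also set $\Lambda_0(n)=1$.

By (4), $q$ is bounded. If $R<m$, then $\Lambda_s(\infty)=\infty$ for all $s\ge1$. If $R>m$, then $K$ is bounded and integrable, so $\Lambda_s(\infty)<\infty$. The hypothesis of Theorem 5.2 therefore says exactly that $\Lambda_s(\infty)=\infty$.

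## 3 Degree Bounds with Prescribed Edges

In this section we compare the attachment probabilities with $q$. We need the comparison for many edges at once, so we study the process in which some edges are forced to appear. We first control the normalizations $Z_t$. We then bound degrees from below and from above.

A *prescription* is a finite set $F$ of pairs $(t,u)$ with $u<v(t)$ and with distinct steps $t$. It *occurs* if step $t$ has head $u$ for all $(t,u)\in F$. Let $\mathbf P^F$ be the law of the process in which these steps are forced, while all other steps are *free* and follow the rule. Thus $\mathbf P^\emptyset=\mathbf P$.

The quantities $p_t(u)$ and $Z_t$ keep their meaning as functions of the past. Comparing the probabilities of finite histories gives, for every random variable $X\ge0$,
$$\mathbf E\big[X\,\mathbf 1\{F\text{ occurs}\}\big]=\mathbf E^F\Big[X\prod_{(t,u)\in F}p_t(u)\Big].\tag{5}$$

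### 3.1 The Clock

Degrees grow on the time scale $\tau(t)=\sum_{m<i\le t}1/Z_i$. To see logarithmic factors in the degrees, we determine $\tau$ up to a bounded additive error.

**Lemma 3.1.** *For $r\ge0$ and $\eta>0$ there is a $B$ with the following property. For every prescription with $|F|\le r$, with $\mathbf P^F$-probability at least $1-\eta$, all $t'\ge t\ge m$ satisfy*
$$\tau(t')-\tau(t)\ge\lambda^{-1}\log(t'/t)-B\tag{6}$$
*and, if $R\ge m$, also*
$$\tau(t')-\tau(t)\le\lambda^{-1}\log(t'/t)+B.\tag{7}$$

*Proof.* Let $W(t)=t+\sum_u\big(h(d_u(t))-h(m)\big)$. By (1), a step with head $u$ increases $W$ by $\lambda h(k)/f(k)\asymp1$, where $k=d_u(t-1)$. Hence $W(t)\asymp t$ always.

In a free step $t>m$, the conditional expectation of the increase is
$$\frac{\lambda}{Z_t}\Big(\sum_{u<v(t)}h(d_u(t-1))+O(1)\Big)=\frac{\lambda}{Z_t}\Big(W(t-1)-(m-h(m))(v(t)-1)+O(1)\Big).$$
Moreover,
$$\log W(t)-\log W(t-1)=\frac{W(t)-W(t-1)}{W(t-1)}+O(t^{-2}).$$
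So the expected increase of $\log W$ is at most $\lambda/Z_t+O(t^{-2})$. If $R\ge m$, then $h(m)=m$, and it equals $\lambda/Z_t+O(t^{-2})$. In a forced step, the increase is $\lambda/Z_t+O(1)$.

Let $M$ be the martingale part of $\log W$, with $M(m)=0$. Its increments are $O(1/t)$, so Doob's inequality gives $\mathbf E^F[\sup_tM(t)^2]\le C$. Summing over the steps, we get
$$\log\frac{W(t')}{W(t)}\le\lambda\big(\tau(t')-\tau(t)\big)+M(t')-M(t)+O(1+r),$$
with equality if $R\ge m$. The left side is $\log(t'/t)+O(1)$, and the claim follows. ∎

### 3.2 Lower Bounds

For $t\ge mu$, we measure the deviation of vertex $u$ from its typical growth by
$$Y_u(t)=\Phi(d_u(t))-\big(\tau(t)-\tau(mu)\big).$$
Note that $0\le Y_u(mu)\le\Phi(2m)$.

**Lemma 3.2.** *Let $R\le m$. For $r\ge1$ and $\eta>0$ there is a $\theta\in(0,1]$ such that every prescription with $|F|\le r$ satisfies*
$$\mathbf P^F\big[p_t(u)\ge\theta\,q(u,v(t))\text{ for all }(t,u)\in F\big]\ge1-\eta .$$

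*Proof.* In a free step $t>mu$, the value $\Phi(d_u)$ increases by $1/f(d_u(t-1))$ with probability $p_t(u)$, and otherwise stays the same. Its expected increase is $1/Z_t$. So the increments of $Y_u$ in free steps are martingale differences.

Each value of the degree is left at most once. Hence the variances of these increments sum to at most $\sum_jf(j)^{-2}<\infty$. The forced steps change $Y_u$ by $O(r)$ in total.

By Chebyshev's inequality and Lemma 3.1, there is a $B=B(r,\eta)$ such that the following holds with probability at least $1-\eta$: the bound (6) is valid, and $Y_u(t-1)\ge-B$ for all $(t,u)\in F$.

Assume this. Let $(t,u)\in F$ and $v=v(t)$. Since $t-1\ge m(v-1)\ge\max\{mu,mv/2\}$, we obtain
$$\Phi(d_u(t-1))\ge\lambda^{-1}\log(v/u)-2B-1 .$$
By (2) and (3), $d_u(t-1)\ge c_B\sqrt{v/u}\,K(\log(v/u))$. Finally, $p_t(u)\asymp d_u(t-1)/v$. ∎

Under $\mathbf P$, the same argument shows that $Y_u$ is an $L^2$-bounded martingale, so it is almost surely bounded. For a critical rule, Lemma 3.1 then gives $\Phi(d_u(mn))=\frac12\log n+O(1)$, with a random constant. By (2), almost surely for each fixed $u$,
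$$d_u(mn)\asymp\sqrt n\,K(\log n),\tag{8}$$
again with random constants.

### 3.3 Upper Bounds

Let $Y_u^*=\sup_{t\ge mu}Y_u(t)\ge0$ and $\xi_u=\exp(\kappa\lfloor Y_u^*\rfloor)$. Up to a constant, $\xi_u$ bounds the factor by which $u$ is ever ahead of its typical degree. The next lemma implies that almost surely $\xi_u$ lies in $\mathcal X=\{1,e^\kappa,e^{2\kappa},\dots\}$.

**Lemma 3.3.** *For every prescription $F$, finite vertex set $U$ and numbers $x_u\ge1$,*
$$\mathbf P^F[\xi_u\ge x_u\text{ for all }u\in U]\le C^{|U|+|F|}\prod_{u\in U}x_u^{-10}.$$

*Proof.* Put $\beta=10\kappa$. Let $M_u(t)=1$ for $t\le mu$, and for $t\ge mu$ let
$$M_u(t)=e^{-\beta(\tau(t)-\tau(mu))}\prod_{j=d_u(mu)}^{d_u(t)-1}\Big(1+\frac\beta{f(j)}\Big).$$
Since $\log(1+x)\ge x-x^2/2$ and $\sum_jf(j)^{-2}<\infty$, we have $M_u(t)\ge ce^{\beta Y_u(t)}$ for $t\ge mu$.

Let $t_u$ be the first $t\ge mu$ with $Y_u(t)\ge\kappa^{-1}\log x_u-1$, and put $M(t)=\prod_{u\in U}M_u(\min\{t,t_u\})$.

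Consider a free step $t$, and let $a$ be the number of $u\in U$ with $mu<t\le t_u$. The step has only one head. So it multiplies $M$ by a factor whose conditional expectation is
$$(1+a\beta/Z_t)\,e^{-a\beta/Z_t}\le1.$$
A forced step multiplies $M$ by at most $1+\beta/\min f$. Thus $\mathbf E^F[M(t)]\le C^{|F|}$.

On the event in question, all $t_u$ are finite, and eventually $M(t)\ge\prod_{u\in U}cx_u^{10}$. Fatou's lemma finishes the proof. ∎

The values $\xi_u$ need not be bounded, but their averages are. Let $\mathcal G_B$ be the event that (7) holds for all $t'\ge t\ge m$ and that $\sum_{u\le N}\xi_u^4\le BN$ for all $N$.

**Lemma 3.4.** *If $R\ge m$, then $\mathbf P[\mathcal G_B]\to1$ as $B\to\infty$.*

*Proof.* Lemma 3.1 takes care of (7). Let $A$ be large, let $x\in\mathcal X$, let $N$ be a power of two, and put $j=\lceil ANx^{-5}\rceil$. By Lemma 3.3, the probability that at least $j$ of $\xi_1,\dots,\xi_N$ are at least $x$ is at most
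$$\binom Nj(Cx^{-10})^j\le(Cx^{-5}/A)^j .$$

For fixed $x$, there are $O(1+\log x)$ choices of $N$ with $j=1$, and at most one choice for each larger value of $j$. The sum of these probabilities over all $x$ and $N$ is therefore $O(1/A)$.

If none of these events occurs, then $\sum_{u\le N}\xi_u^4\le\sum_{x\in\mathcal X}x^4\cdot ANx^{-5}=O(AN)$ for all powers of two $N$, and hence for all $N$. ∎

**Lemma 3.5.** *Let $R\ge m$. Let $\Gamma$ be a finite simple graph on a set of positive integers, without isolated vertices, and let $x_u\in\mathcal X$ for $u\in V(\Gamma)$. Then*
$$\mathbf P\big[\Gamma\subseteq G_\infty,\ \mathcal G_B,\ \xi_u=x_u\text{ for all }u\in V(\Gamma)\big]\le C_B^{|E(\Gamma)|}\prod_{uv\in E(\Gamma)}q(u,v)\prod_{u\in V(\Gamma)}x_u^{\deg_\Gamma(u)-10}.$$

*Proof.* On $\mathcal G_B$, for $mu\le t\le mv$, the bounds (7), (2) and (3) give
$$d_u(t)\le g\big(Y_u^*+B+\lambda^{-1}\log(v/u)\big)\le C_B\,\xi_u\sqrt{v/u}\,K(\log(v/u)).\tag{9}$$
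Hence $p_t(u)\le C_B\,\xi_u\,q(u,v(t))$ whenever $u<v(t)$.

Each edge of $\Gamma$ must be created in one of the $m$ steps of its larger endpoint. So $\Gamma\subseteq G_\infty$ implies that one of at most $m^{|E(\Gamma)|}$ prescriptions occurs. In each of them, $u$ is the head of at most $\deg_\Gamma(u)$ edges.

For each prescription, apply (5), insert the bound on $p_t(u)$, and use Lemma 3.3 with $U=V(\Gamma)$. Since $|V(\Gamma)|\le2|E(\Gamma)|$, the claim follows. ∎

## 4 Convergent Integrals Give Bounded Density

In this section we bound $\nabla_s(G_n)$ by a multiple of $\Lambda_s(n)$. We count subdivisions of graphs with large minimum degree. Lemma 4.1 sums over the inner vertices of one path, and Lemma 4.2 sums over the graphs on a given set of principal vertices. The sum over the principal vertices then converges, because each of them has degree at least four.

For $u,v\le n$, let $Q_0(u,v)=q(u,v)$ and
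$$Q_j(u,v)=\sum_{w_1,\dots,w_j\le n}q(u,w_1)q(w_1,w_2)\cdots q(w_j,v).$$

**Lemma 4.1.** *Let $0\le j\le s$ and $2\le n\le\infty$. Then $\Lambda_j(n)\le C\Lambda_s(n)$, and for $u\le v\le n$,*
$$Q_j(u,v)\le C\Lambda_s(n)\,\frac{(v/u)^{1/10}}{\sqrt{uv}}\le C\Lambda_s(n)\,v^{-2/5}.$$

*Proof.* Let $L=\log(n+1)\ge1$. In the integral $\Lambda_{j+1}(n)$, restrict $x_{j+1}$ to the points of $[0,L]$ within distance one of $x_j$. By (4), this gives $\Lambda_{j+1}(n)\ge c\Lambda_j(n)$, which proves the first claim.

The bound on $Q_0$ follows from (4), so let $j\ge1$. In $\sqrt{uv}\,Q_j(u,v)$, every inner vertex $w$ contributes a factor $1/w$. This is comparable to the length of $[\log w,\log(w+1)]$, so by (4) we may replace the sum by an integral over $[0,L]^j$. Using (4) once more, we move the endpoint $\log v$ to $\log u$. This yields
$$\sqrt{uv}\,Q_j(u,v)\le C(v/u)^{1/10}\int_{[0,L]^j}\prod_{i=0}^jK(x_{i+1}-x_i)\,dx_1\cdots dx_j,$$
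where $x_0=\log u$ and indices are taken modulo $j+1$.

Split the domain according to which of $x_0,\dots,x_j$ is smallest. If it is $x_i$, substitute $z_l=x_{i+l}-x_i$ for $1\le l\le j$. This affine map has determinant $\pm1$ and sends that part of the domain into $[0,L]^j$. It turns the integrand into that of $\Lambda_j(n)$. The integral is therefore at most $(j+1)\Lambda_j(n)$. ∎

**Lemma 4.2.** *Let $|S|=k\ge1$ and $\ell\ge4k$. Let $z_u\ge0$ for $u\in S$, with $\sum_{u\in S}z_u\le Ak$. Then*
$$\sum_H\prod_{uv\in E(H)}\frac{z_uz_v}{k}\le\Big(\frac{C_Ak}{\ell}\Big)^\ell\prod_{u\in S}z_u^4,$$
*where $H$ ranges over the simple graphs on $S$ with $\ell$ edges and minimum degree at least four.*

*Proof.* By pairing half-edges, we see that at most $(2\ell)^\ell/\prod_ud_u!$ simple graphs have a given degree sequence $(d_u)$. We use $d_u!\ge(d_u-4)!$ and the multinomial theorem. The sum is then at most
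$$\Big(\frac{2\ell}k\Big)^\ell\,\frac{(Ak)^{2\ell-4k}}{(2\ell-4k)!}\prod_{u\in S}z_u^4 .$$

Since $2\ell-4k\ge\ell$, we have $(2\ell-4k)!\ge(\ell/3)^{2\ell-4k}$. So the coefficient is at most $(C_Ak/\ell)^\ell(\ell/k)^{4k}$. Finally, $(\ell/k)^{4k}\le e^{4\ell}$. ∎

**Theorem 4.3.** *Let $R\ge m$, $s\ge1$ and $\eta>0$. There is an $A$ such that for all $2\le n\le\infty$,*
$$\mathbf P[\nabla_s(G_n)>A\Lambda_s(n)]\le\eta .$$

*Proof.* Write $\Lambda=\Lambda_s(n)\ge c$. We may assume that $\Lambda<\infty$. Fix $B$ with $\mathbf P[\mathcal G_B]\ge1-\eta/2$. Constants in this proof may depend on $B$, but not on $A$.

Let $D=A\Lambda$, with $A$ so large that $D\ge8$. A graph of density above $D$ has a subgraph of minimum degree above $D$. It therefore suffices to exclude $(\le s)$-subdivisions of graphs $H$ with $k$ vertices, $\ell\ge Dk/2\ge4k$ edges and minimum degree at least four.

Fix $k$ and $\ell$. Let $\varphi(x)=x^{-3/5}$ for $x\le1$, and $\varphi(x)=x^{-2/5}$ for $x\ge1$. We have $v/u\le\max\{u/k,k/u\}\cdot\max\{v/k,k/v\}$. So Lemma 4.1 gives
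$$\sum_{j\le s}Q_j(u,v)\le C\Lambda\,\frac{\varphi(u/k)\,\varphi(v/k)}k .\tag{10}$$

On $\mathcal G_B$, summing over the ranges $2^ik<u\le2^{i+1}k$ for $i\in\mathbb Z$ shows that
$$\sum_{u\le k}\xi_u\varphi(u/k)\le Ck\qquad\text{and}\qquad\sum_{u>k}\xi_u^4\varphi(u/k)^4\le Ck.$$
Here we used $\xi_u\le\xi_u^4$ and $3/5<1<8/5$. Since $z\le1+z^4$, every set $S$ of $k$ vertices satisfies
$$\sum_{u\in S}\xi_u\varphi(u/k)\le Ck.\tag{11}$$

Now fix the set $S$ of principal vertices, and fix values $x_u\in\mathcal X$ for $u\in S$ that are compatible with (11). Put $z_u=x_u\varphi(u/k)$.

For a graph $H$ on $S$, apply Lemma 3.5 to each of its $(\le s)$-subdivisions on $\{1,\dots,n\}$. Such a subdivision has at most $(s+1)\ell$ edges. Summing over the value of $\xi$ at an inner vertex costs the constant factor $\sum_{x\in\mathcal X}x^{-8}$.

We sum over the inner vertices with (10), and over $H$ with Lemma 4.2. The probability that $\mathcal G_B$ holds, that $\xi_u=x_u$ on $S$, and that some such subdivision is present, is at most
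$$(C\Lambda)^\ell\prod_{u\in S}x_u^{-10}\sum_H\prod_{uv\in E(H)}\frac{z_uz_v}k\le\Big(\frac{C\Lambda k}\ell\Big)^\ell\prod_{u\in S}x_u^{-6}\varphi(u/k)^4 .$$

The sum over the values $x_u$ costs a factor $C^k$. So does the sum over $S$: since $\varphi$ is decreasing,
$$\sum_{|S|=k}\prod_{u\in S}\varphi(u/k)^4\le\prod_{u\ge1}\big(1+\varphi(u/k)^4\big)\le\exp\Big(k\int_0^\infty\log(1+\varphi(x)^4)\,dx\Big)\le C^k .$$

The total for given $k$ and $\ell$ is thus at most $(C\Lambda k/\ell)^\ell\le(2C/A)^\ell$. Summing over $k\le\ell$ and $\ell\ge1$ gives $\sum_\ell\ell(2C/A)^\ell$. This is below $\eta/2$ for large $A$. ∎

## 5 Divergent Integrals Give Subdivided Cliques

We first explain informally why long paths can succeed where common neighbors fail. Suppose that $K(x)\asymp(1+|x|)^{-\alpha}$ with $\alpha<1$. An old vertex has degree about $\sqrt n(\log n)^{-\alpha}$. Its neighbors arrive on all logarithmic time scales, so their total degree should be about
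$$\sqrt n\int_0^{\log n}K(x)K(\log n-x)\,dx\asymp\sqrt n(\log n)^{1-2\alpha}.$$
Each further step outward gains another factor $(\log n)^{1-\alpha}$. After enough steps, the initial loss is recovered.

The proof uses the second moment method. Our degree bounds lose constant factors, so a plain count of paths would only succeed with constant probability. We therefore weight each edge by $q/p_t$. By (5), these weights cancel the dependence between disjoint paths exactly.

Call a path from $a$ to $b$ an *$(s,T)$-path* if it has exactly $s$ inner vertices and all of them are larger than $T$.

**Lemma 5.1.** *Let $R\le m$, $s\ge1$ and $\eta\in(0,1)$. Let $a,b\le T$ be distinct vertices, let $T+s<n<\infty$, and suppose that $\Lambda_{s-1}(n)\le T^{2/5}$. Put $x_0=\log a$, $x_{s+1}=\log b$ and*
$$I=\int_{[\log(T+s),\,\log n]^s}\ \prod_{i=0}^sK(x_{i+1}-x_i)\,dx_1\cdots dx_s .$$
*Then $G_n$ contains an $(s,T)$-path from $a$ to $b$ with probability at least $1-\eta-C_\eta\sqrt{ab}/I$.*

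*Proof.* Let $P=(a,w_1,\dots,w_s,b)$ range over all sequences with distinct $w_i\in(T,n]$. Let $q(P)$ be the product of $q$ over the edges of $P$, and let $\mu=\sum_Pq(P)$.

To bound $\mu$ from below, restrict the sum to $w_i\equiv i\pmod s$, which makes the $w_i$ distinct. For each $i$, the intervals $[\log w_i,\log(w_i+s)]$ cover $[\log(T+s),\log n]$, and they have length at most $s/w_i$. So (4) gives $\mu\ge cI/\sqrt{ab}$.

The larger endpoint of each edge of $P$ is an inner vertex. We assign the edge to the first step of that vertex if it leads to the preceding vertex of $P$, and to the second step otherwise. Since $m\ge2$, this defines a prescription $F_P$ of size $s+1$.

Take $\theta$ from Lemma 3.2 for $r=s+1$ and $\eta/2$. Let $X=\sum_PX_P$, where
$$X_P=\mathbf 1\{F_P\text{ occurs}\}\prod_{(t,u)\in F_P}\frac{q(u,v(t))}{p_t(u)}\,\mathbf 1\{p_t(u)\ge\theta q(u,v(t))\}.$$
By (5) and Lemma 3.2, $\mathbf E[X]\ge(1-\eta/2)\mu$.

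Now consider two paths $P,P'$. If $F_P\cup F_{P'}$ is not a prescription, then $X_PX_{P'}=0$. Otherwise, each ratio that appears twice in $X_PX_{P'}$ can be bounded once by $1/\theta$. Then (5) gives
$$\mathbf E[X_PX_{P'}]\le\theta^{-|F_P\cap F_{P'}|}\prod_{(t,u)\in F_P\cup F_{P'}}q(u,v(t)).\tag{12}$$
If $P$ and $P'$ share no inner vertex, the right side is $q(P)q(P')$. These pairs contribute at most $\mu^2$ to $\mathbf E[X^2]$.

Suppose that they share an inner vertex. Since $q$ is bounded, (12) is at most $C_\eta q(P)$ times the product of $q$ over those edges of $P'$ that have an endpoint outside $P$.

Fix $P$. There are at most $(s+1)^s$ ways to decide which inner positions of $P'$ lie on $P$, and where. The remaining positions form runs of length $j\le s-1$. Each run lies between two vertices $u,v$ of $P$, at least one of which exceeds $T$. By Lemma 4.1, summing over a run contributes at most
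$$Q_j(u,v)\le C\Lambda_{s-1}(n)\,T^{-2/5}\le C.$$

Altogether, $\mathbf E[X^2]\le\mu^2+C_\eta\mu$. The Cauchy–Schwarz inequality yields
$$\mathbf P[X>0]\ge\frac{(1-\eta/2)^2}{1+C_\eta/\mu}\ge1-\eta-C_\eta/\mu .\qquad∎$$

We can now prove the main result, in the equivalent form noted after Definition 2.4.

**Theorem 5.2.** *Let $f$ be a rule and $s\ge1$. If $\Lambda_s(\infty)=\infty$, then $G_\infty$ almost surely contains the $s$-subdivision of an infinite clique. Otherwise $\nabla_s(G_\infty)<\infty$ almost surely.*

*Proof.* If $\Lambda_s(\infty)<\infty$, then $R\ge m$, and we apply Theorem 4.3 with $n=\infty$.

Let $\Lambda_s(\infty)=\infty$, so that $R\le m$. Let $\mathcal A_j$ be the event that $G_\infty$ contains a $(j,T)$-path from $a$ to $b$ for all $a\ne b$ and all $T$. Let $s_0\le s$ be minimal with $\Lambda_{s_0}(\infty)=\infty$.

Fix $a\ne b$ and $T\ge\max\{a,b\}$ with $T^{2/5}\ge\Lambda_{s_0-1}(\infty)$. We apply Lemma 5.1 with $s_0$ in place of $s$. In the integral $I$, shift all variables by $\log(T+s_0)$. This affects only the first and the last factor. By (4), it changes them by at most a factor depending on $a,b,T$. Hence $I\to\infty$ as $n\to\infty$.

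Since $\eta$ is arbitrary, the path exists almost surely. There are countably many triples $a,b,T$, so $\mathbf P[\mathcal A_{s_0}]=1$.

Next, $\mathcal A_j$ implies $\mathcal A_{j+1}$ for $j\ge1$. Indeed, let $T\ge\max\{a,b\}$. On $\mathcal A_j$, the vertex $a$ has a neighbor $a'>T$, and there is a $(j,a')$-path from $a'$ to $b$. Thus $\mathbf P[\mathcal A_s]=1$.

On $\mathcal A_s$ we build the clique greedily. We take an unused vertex as the next principal vertex and join it to the earlier ones, one at a time. For each path we choose $T$ larger than all vertices used so far. ∎

**Corollary 5.3.** *Every rule satisfies exactly one of the following.*

1. *Some $\Lambda_s(\infty)$ is infinite. The class $\{G_1,G_2,\dots\}$ is almost surely somewhere-dense, and the model is a.a.s. somewhere-dense.*
2. *All $\Lambda_s(\infty)$ are finite. For every $\eta>0$, there is a class of bounded expansion that contains all $G_n$ with probability at least $1-\eta$. The model is neither a.a.s. somewhere-dense nor a.a.s. nowhere-dense.*

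*The rule $f(k)=k+\delta$ is in the first case for $-m<\delta\le0$, and in the second for $\delta>0$.*

*Proof.* In the first case, $\omega_s(G_n)\to\infty$ almost surely.

In the second case, choose $A_s$ with $\mathbf P[\nabla_s(G_\infty)>A_s]\le\eta2^{-s}$. Take the class of all graphs with $\nabla_s\le A_s$ for all $s\ge1$. This also rules out a.a.s. somewhere-denseness. As in [4], the model is not a.a.s. nowhere-dense, because every prescription occurs with positive probability. This includes prescriptions that describe arbitrarily large one-subdivided cliques.

For $f(k)=k+\delta$ we have $\pi_{k+1}=f(k)\pi_k-f(k+1)\pi_{k+1}$ and $k\pi_k\to0$. Hence $R=m+\delta$. If $\delta=0$, then $\Phi(k)=\log k+O(1)$, so $K\asymp1$ and $\Lambda_1(\infty)=\infty$. ∎

## 6 Every Depth Occurs

In this section, $f$ is a critical rule with $f(k)\le k+O(1)$. We first reduce $\Lambda_s$ to a series. We then show that Theorem 4.3 is tight, and evaluate the result for the rules $f_\alpha$.

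### 6.1 The Order of the Density

Our assumption gives $\Phi(k')-\Phi(k)\ge\log(k'/k)-C$ for $k'\ge k\ge m$. Since $K(2\Phi(k))=ke^{-\Phi(k)}$, the profile is essentially decreasing:
$$K(x')\le CK(x)\qquad(x'\ge x\ge0).\tag{13}$$
Define
$$J_s(L)=\int_0^LK(x)^{s+1}x^{s-1}\,dx,\qquad\sigma_s(n)=\sum_{k=m}^nk^s\pi_k^{(s+1)/2}(\log k)^{s-1}.$$
By (13), $J_s(2L)\le CJ_s(L)$ and $J_s(L)\le CL^s$.

**Lemma 6.1.** *For $s\ge1$ and $n\ge m$, we have $\Lambda_s(n)\asymp J_s(\log n)\asymp\sigma_s(n)$.*

*Proof.* Let $L=\log(n+1)$. By (13), each factor in the integrand of $\Lambda_s(n)$ is at least $cK(\max_ix_i)$. Hence $\Lambda_s(n)\ge cJ_s(L)$.

For the converse, note that the $s+1$ differences $x_{i+1}-x_i$ sum to zero. Any $s$ of them can serve as integration variables, with Jacobian one. Omit the difference of largest absolute value, and let $y$ be the largest absolute value among the others. The omitted factor is at most $CK(y)$. With $\bar K(y)=\int_0^yK$, Hölder's inequality gives
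$$\Lambda_s(n)\le C\int_0^LK(y)^2\bar K(y)^{s-1}dy\le C\,J_s(L)^{\frac2{s+1}}\Big(\int_0^L\frac{\bar K(y)^{s+1}}{y^2}\,dy\Big)^{\frac{s-1}{s+1}}.$$

Hardy's inequality [11, Theorem 330] states that for $p>1$ and measurable $\psi\ge0$,
$$\int_0^\infty y^{-2}\Big(\int_0^y\psi\Big)^pdy\le p^p\int_0^\infty y^{p-2}\psi(y)^p\,dy.$$
We take $p=s+1$ and $\psi=K\mathbf 1_{[0,L]}$, and conclude that $\Lambda_s(n)\le CJ_s(L)$.

Finally, $\sum_jf(j)^{-2}<\infty$ implies $\pi_k\asymp e^{-2\Phi(k)}$. So $K\asymp k\sqrt{\pi_k}$ on the interval $[2\Phi(k),2\Phi(k+1)]$, which has length $\asymp1/k$. As $\Phi(k)\sim\log k$, we get $\sigma_s(n)\asymp J_s(2\Phi(n+1))$. The numbers $L$, $\log n$ and $2\Phi(n+1)$ are comparable, and hence so are their values under $J_s$. ∎

**Theorem 6.2.** *For every critical rule with $f(k)\le k+O(1)$ and every $s\ge1$, we have $\nabla_s(G_n)=\Theta_p(\sigma_s(n))$.*

*Proof.* Write $\Lambda=\Lambda_s(n)\asymp\sigma_s(n)$. The upper bound is Theorem 4.3. If $\Lambda$ stays bounded, the lower bound holds because $G_n$ a.a.s. has an edge that is not a loop. So assume that $\Lambda\to\infty$.

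Fix $\eta\in(0,1)$. For a small constant $\varepsilon>0$, put
$$N=\lfloor\varepsilon\Lambda\rfloor,\qquad T=\lceil\Lambda^{40}\rceil,\qquad y=\log(T+s).$$
We have $\Lambda=O((\log n)^s)$. So for large $n$, we have $N\le T$, $2y\le\log n$ and $\Lambda_{s-1}(n)\le T^{2/5}$.

Let $a,b\le N$ be distinct. By (13), the integral in Lemma 5.1 satisfies
$$I\ge c\int_y^{\log n}K(x)^{s+1}(x-y)^{s-1}dx\ge c\big(J_s(\log n)-J_s(2y)\big)\ge c\Lambda,$$
because $J_s(2y)=O((\log\Lambda)^s)$. So $a$ and $b$ fail to be joined by an $(s,T)$-path with probability at most $\eta+C_\eta\varepsilon$. We choose $\varepsilon$ so that this is at most $2\eta$.

By Markov's inequality, with probability at least $1-4\eta$, at least half of the pairs in $\{1,\dots,N\}$ are joined. Select one path for each joined pair.

Suppose that two selected paths share an inner vertex. The second path has an endpoint that is not on the first. Follow the second path from there until it first meets the first path, at a vertex $w>T$. We obtain three paths from $w$ to three different vertices in $\{1,\dots,N\}$. They are disjoint apart from $w$, and each has at most $s$ inner vertices.

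Apply Lemma 3.5 to such a tree and sum over all values $x_u$. These sums converge, since all degrees are at most three. By Lemma 4.1, the probability that $\mathcal G_B$ holds and $G_n$ contains such a tree is at most
$$C_BN^3\sum_{w>T}\big(\Lambda w^{-2/5}\big)^3\le C_B\Lambda^6T^{-1/5}\to0 .$$

By Lemma 3.4, the selected paths are therefore a.a.s. internally disjoint. Thus $\nabla_s(G_n)\ge(N-1)/4$ with probability at least $1-4\eta-o(1)$. ∎

### 6.2 Logarithmic Corrections

Fix $\alpha\ge0$ and consider the rules $k\log k/(\alpha+\log k)+\delta$. They increase in $k$, so they are positive as long as $f(m)>0$. The sum $R$ is continuous and strictly increasing in $\delta$. It tends to $0$ as $f(m)\to0$, and to $\infty$ as $\delta\to\infty$. This shows that the critical value $\delta_\alpha$ exists and is unique.

**Corollary 6.3.** *Under $f_\alpha$, almost surely every fixed vertex has degree of order $\sqrt n/(\log n)^\alpha$ in $G_n$. For every $s\ge1$,*
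$$\nabla_s(G_n)=\begin{cases}\Theta_p\big((\log n)^{s-(s+1)\alpha}\big)&\alpha<s/(s+1),\\ \Theta_p(\log\log n)&\alpha=s/(s+1),\\ \Theta_p(1)&\alpha>s/(s+1).\end{cases}$$
*If $\alpha<1$, the least $s$ for which $G_\infty$ contains $s$-subdivided cliques of all sizes is almost surely $\max\{1,\lceil\alpha/(1-\alpha)\rceil\}$. If $\alpha\ge1$, the class $\{G_1,G_2,\dots\}$ almost surely has bounded expansion.*

*Proof.* We have $f_\alpha(k)\le k+\delta_\alpha$ and
$$\frac1{f_\alpha(k)}=\frac1k+\frac\alpha{k\log k}+O(k^{-2}).$$
Hence $\Phi(k)=\log k+\alpha\log\log k+O(1)$. It follows that $K(x)\asymp(1+|x|)^{-\alpha}$ and $\pi_k\asymp k^{-2}(\log k)^{-2\alpha}$. The statement about degrees is (8). Moreover,
$$\sigma_s(n)\asymp\sum_{k=m}^n\frac{(\log k)^{s-1-(s+1)\alpha}}k .$$
This sum has the three stated orders, and it diverges exactly when $\alpha\le s/(s+1)$. Now apply Theorem 6.2, Lemma 6.1 and Theorem 5.2. The value $s=0$ is excluded because $\nabla_0(G_\infty)\le m$. ∎

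### 6.3 Remark: The Degrees Alone Do Not Explain the Cliques

Given $G_n$, let $G_n'$ be the Chung–Lu graph with weights $d_u=d_u(mn)$. Each edge $uv$ is present independently, with probability $\min\{1,d_ud_v/(2mn)\}$.

**Proposition 6.4.** *Under $f_\alpha$ with $\alpha>1/2$, the sequence $n^{-1}\sum_{u\le n}d_u^2$ is bounded in probability. So is $\nabla_s(G_n')$, for every $s$.*

*Proof.* Lemma 3.3 gives $\mathbf E[\xi_u^2]\le C$. By (9) and $\int K^2<\infty$,
$$\mathbf E\Big[\mathbf 1_{\mathcal G_B}\sum_{u\le n}d_u^2\Big]\le C_B\,n\sum_{u\le n}\frac{K(\log(n/u))^2}u\le C_B\,n.$$
Together with Lemma 3.4, this proves the first claim.

Now condition on a graph $G_n$ with $\sum_ud_u^2\le2mnA$. Let $k,\ell$ be as in the proof of Theorem 4.3, and put $z_u=d_u\sqrt{k/(2mn)}$. Then $\sum_uz_u^2\le Ak$.

For a graph $H$ on a set $S$ of $k$ vertices, the expected number of its $(\le s)$-subdivisions in $G_n'$ is at most $\prod_{uv\in E(H)}C_Az_uz_v/k$. By Cauchy–Schwarz, $\sum_{u\in S}z_u\le\sqrt A\,k$. Also,
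$$\sum_{|S|=k}\prod_{u\in S}z_u^4\le\Big(\sum_{|S|=k}\prod_{u\in S}z_u^2\Big)^2\le\big((Ak)^k/k!\big)^2\le C_A^k .$$

Lemma 4.2 bounds the total for given $k,\ell$ by $(C_Ak/\ell)^\ell$. The sum over all $k$ and $\ell\ge Dk/2$ tends to $0$ as $D\to\infty$, uniformly in $n$. ∎

## 7 Conclusion

For asymptotically linear rules and $m\ge2$, the integral $\Lambda_s(\infty)$ decides whether preferential attachment graphs are sparse or dense at depth $s$. This makes precise in what sense the classical model is barely somewhere-dense. Adding any positive constant to the rule gives bounded expansion almost surely. Along the critical rules $f_\alpha$, on the other hand, the cliques persist but need more and more subdivisions. They disappear only when the degrees have lost a full factor of $\log n$.

Some questions remain. Theorem 6.2 assumes $f(k)\le k+O(1)$. For other critical rules we have the upper bound of Theorem 4.3, but no matching lower bound. We have also not treated rules for which $f(k)/k$ oscillates. It would be interesting to know whether such a rule can produce a nowhere-dense class of unbounded expansion. Finally, our constants are not uniform in $s$. The growth of $\nabla_s(G_\infty)$ in $s$, in particular at the boundary $\alpha=1$, is left open.
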